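\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The freezing limit of the Dunkl kernel in closed form,\\ and bounds for radial Dunkl processes at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transition densities of Dunkl processes, whose radial parts include Dyson's Brownian motion at any inverse temperature $\beta>0$, are expressed through the Dunkl kernel. In this paper, the freezing ($\beta\to\infty$) asymptotics of this kernel are determined for every reduced root system with positive multiplicities of bounded ratio. The relative error is $O(1/\beta)$, uniformly over all real arguments. The limit is given by the Perron--Frobenius eigenvalue and eigenvector of one explicit matrix indexed by the reflection group $W$, and inside the Weyl chamber it has a closed form. It is then proved that the freezing limit describes the radial processes at every temperature. For all positive multiplicities, times and endpoints, the radial transition density in $N$ dimensions equals $(2\pi t)^{-N/2}\rme^{-I}$ times a factor between $1$ and an explicit constant $K\leq|W|$. Here $I$ is the Freidlin--Wentzell action, which is evaluated explicitly, and neither constant can be improved. Consequently, the rescaled transition density of Dyson's Brownian motion is the power $\beta/2$ of the Karlin--McGregor density, up to a factor between $(N!)^{-\beta/2}$ and $N!$. For bounded spectra, the Guionnet--Zeitouni limit of spherical integrals follows for all temperatures with $N\beta/\log N\to\infty$.
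\end{abstract}

\section{Introduction}

\subsection{Motivation from random matrix theory}

The eigenvalues of a real symmetric, complex Hermitian or quaternion self-dual matrix with Brownian entries move like charged particles on a line \cite{dyson},
\[
\ud X_i=\ud B_i+\frac{\beta}{2}\sum_{j\neq i}\frac{\ud t}{X_i-X_j},\qquad i=1,\ldots,N,
\]
with $\beta=1,2$ or $4$. These equations define the interacting Brownian motions for every $\beta>0$. The singular values of rectangular matrices lead in the same way to the interacting Bessel processes.

Two temperatures are exceptionally tractable. At $\beta=2$ the particles are independent diffusions conditioned not to collide, and their transition density is a determinant \cite{km,ko}. At $\beta=\infty$ the rescaled motion is deterministic. At a general temperature, the transition density contains a multivariate Bessel function. This function can be written as a series of Jack polynomials, but its size is hard to read off when the positions, the temperature and the number of particles all vary.

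The purpose of this work is to measure how far the finite-temperature density can be from its zero-temperature approximation. For the interacting Brownian motions the answer is a factor between $1$ and $N!$, whatever the temperature, the time and the endpoints. For comparison, the logarithm of the density is typically of order $N^2$ in large deviation problems.

\subsection{Dunkl processes}

Both particle systems are radial parts of Dunkl processes \cite{rv98}, which are attached to a root system $R$ with reflection group $W$. Their densities are given by the Dunkl kernel $V_\beta\rme^{x\cdot y}$, where $V_\beta$ is Dunkl's intertwining operator.

The freezing regime was studied from this point of view by Andraus, Katori and Miyashita \cite{akm}, and for general root systems in the thesis of Andraus \cite{thesis}, which is the starting point of this paper. There the processes are shown to concentrate on the peak set of $R$, and $V_\beta\rme^{\sqrt\beta\,x\cdot y}$ is approximated by the exponential of a quadratic function of $x$. The first correction was found in \cite{am}. Limit theorems for frozen particle systems are proved in \cite{av,gm}.

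The quadratic exponent is only the first Taylor term of a nonlinear function, which appears on the larger scale $V_\beta\rme^{\beta\,x\cdot y}$. This is the scale on which the initial and the final configuration both matter. In rank one, it is the scale of Debye's asymptotics for Bessel functions of large order \cite{olver}. Richter and Voit \cite{richter} recently obtained limits with growing arguments for certain Bessel functions of type $B$ and for the Dunkl kernel of rank one, and they leave the non-symmetric kernels of type $B$ open. For the symmetric kernel of type $A$, the integral over interlacing arrays is available as a tool \cite{gm,px}. No result on this scale seems to be known for general root systems.

A separate line of work concerns estimates at fixed multiplicity. Examples are \cite{dh,langen} for general root systems, \cite{gs} for the symmetric kernel of type $A$, and \cite{at} for dihedral groups. The aim here is different: the dependence on the temperature is to be controlled, with the best constants in the radial case.

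Several ingredients of the proofs are known. The differential equation along rays and its energy estimate go back to de Jeu and R\"osler \cite{dejeu,rdj}, and Markov chains on $W$ were recently used to study $V_\beta$ in \cite{jjlw}. That equations of Knizhnik--Zamolodchikov type become eigenvalue problems in a semiclassical limit is a principle of Reshetikhin and Varchenko \cite{resh}. Up to conventions, the matrix used below represents the Euler element of the rational Cherednik algebra \cite{br}. The proof of Theorem~\ref{T1} is an adiabatic argument \cite{kato}, and the lower bound of Theorem~\ref{T3} is a subsolution argument in the spirit of Cheeger and Yau \cite{cy}.

\subsection{Main results}

All root systems are reduced, all multiplicities are positive and all arguments are real. The results are the following.
\begin{itemize}
\item For large multiplicities of bounded ratio, the Dunkl kernel equals $\psi\,\rme^{S}$ up to a relative error $O(1/\beta)$. The error is uniform on all of $\RR^N\times\RR^N$, walls included (Theorem~\ref{T1}). Both $\psi$ and $S$ come from the Perron--Frobenius problem for one matrix of size $|W|$.
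\item Inside the Weyl chamber, $S$ is evaluated in closed form (Theorem~\ref{T2}). This gives the minimal action of the classical Calogero--Moser system in imaginary time, for every root system (Proposition~\ref{Paction}).
\item At every temperature, the radial transition density differs from its zero-temperature approximation by a factor between $1$ and an explicit constant $K_k\leq |W|$. Both constants are optimal (Theorem~\ref{T3}).
\item For the interacting Brownian motions and Bessel processes, the density at any $\beta>0$ is compared with a power of the determinantal density at $\beta=2$. In type $A$ with bounded spectra, the large-$N$ limit of the Bessel function follows whenever $N\beta/\log N\to\infty$ (Propositions~\ref{Ppower} and~\ref{PlargeN}).
\end{itemize}

Section~\ref{prelim} fixes the notation. The freezing regime is treated in Section~\ref{freezing}, and its relation to the Calogero--Moser systems in Section~\ref{CM}. The bounds at finite temperature are proved in Section~\ref{finite} and specialized to particle systems in Section~\ref{particles}. Section~\ref{summary} lists some open problems.

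\section{Dunkl operator theory and Dunkl processes}\label{prelim}

The facts recalled in the first two subsections can be found in \cite{dx,r98,rv98,survey}.

\subsection{Root systems and the Dunkl kernel}

Let $R\subset\RR^N$ be a nonempty reduced root system, not necessarily crystallographic or of full rank. Its positive subsystem is $R_+$, the reflection along $\alpha$ is $\sigma_\alpha$, and the open Weyl chamber is $C=\{x:\alpha\cdot x>0\text{ for all }\alpha\in R_+\}$. A multiplicity is a $W$-invariant function $k:R\to(0,\infty)$. The temperature enters by setting $k=\beta\kappa/2$ with $\kappa$ fixed. Sums over $\alpha$ run over $R_+$. Put
\[
\gamma=\sum_\alpha k(\alpha),\quad w_k(x)=\prod_{\alpha\in R_+}|\alpha\cdot x|^{2k(\alpha)},\quad
b(x)=\sum_\alpha\frac{k(\alpha)\,\alpha}{\alpha\cdot x},\quad c_k=\int_{\RR^N}\rme^{-|x|^2/2}w_k(x)\ud x .
\]
The Dunkl operators and the Dunkl Laplacian $\Delta_k=\sum_iT_i^2$ are
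\begin{align*}
T_if(x)&=\partial_if(x)+\sum_\alpha k(\alpha)\,\alpha_i\,\frac{f(x)-f(\sigma_\alpha x)}{\alpha\cdot x},\\
\Delta_kf(x)&=\Delta f(x)+2b(x)\cdot\nabla f(x)-\sum_\alpha k(\alpha)|\alpha|^2\,\frac{f(x)-f(\sigma_\alpha x)}{(\alpha\cdot x)^2}.
\end{align*}

The Dunkl kernel $E_k(x,y)$ is the analytic solution of $T_iE_k(\cdot,y)=y_iE_k(\cdot,y)$ with $E_k(0,y)=1$. It is symmetric in $x$ and $y$. It satisfies $E_k(\rho x,\rho y)=E_k(x,y)$ for $\rho\in W$, and $E_k(ax,y)=E_k(x,ay)$ for $a\in\RR$. By R\"osler's theorem \cite{r99}, the intertwining operator has the form $V_kf(x)=\int f\ud\mu_x^k$ for a probability measure $\mu^k_x$ on the convex hull of $Wx$, and
\[
E_k(x,y)=\int\rme^{\xi\cdot y}\ud\mu_x^k(\xi).
\]
For a function $f$ on $W$, write $\av{f}=|W|^{-1}\sum_\rho f(\rho)$. The generalized Bessel function is $J_k(x,y)=|W|^{-1}\sum_\rho E_k(x,\rho y)$. It is $W$-invariant and log-convex in each argument, and $0<J_k(x,y)\leq\rme^{|x||y|}$.

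\subsection{Dunkl processes and the peak set}

The Dunkl process $X_t$ is the Feller process with generator $\Delta_k/2$. Its norm $|X_t|$ is a Bessel process of dimension $N+2\gamma$, and its transition density is
\begin{equation}\label{density}
p_k(t,y|x)=\frac{w_k(y/\sqrt t)}{c_k\,t^{N/2}}\,\rme^{-(|x|^2+|y|^2)/2t}\,E_k(x,y/t).
\end{equation}
The semigroup acts on polynomials as $\rme^{t\Delta_k/2}$, and it multiplies $E_k(\cdot,y)$ by $\rme^{t|y|^2/2}$. The radial process is the projection of $X_t$ to $\bar C$. It is a Brownian motion with drift $b$, and its density on $C$ is
\begin{equation}\label{radial}
P_k(t,y|x)=\sum_{\rho\in W}p_k(t,\rho y|x)=|W|\,\frac{w_k(y/\sqrt t)}{c_k\,t^{N/2}}\,\rme^{-(|x|^2+|y|^2)/2t}\,J_k(x,y/t).
\end{equation}

The function $\rme^{-|x|^2/2}w_k(x)$ is strictly log-concave on $C$ and has a unique maximizer $s$ there. The orbit $Ws$ is the peak set. From $s=2b(s)$ one obtains $|s|^2=2\gamma$, so the maximal value is $\rme^{-\gamma}w_k(s)$.

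\subsection{A matrix on the reflection group}

For $x,y\in\RR^N$, define a symmetric operator on functions $f:W\to\RR$ by
\begin{equation}\label{H}
[H_k(x,y)f](\rho)=(x\cdot\rho y)\,f(\rho)+\sum_\alpha k(\alpha)\,[f(\sigma_\alpha\rho)-f(\rho)].
\end{equation}
The second term generates an irreducible random walk on $W$. By the Perron--Frobenius theorem, the largest eigenvalue $\lambda_k(x,y)$ is simple and has a positive eigenvector $\psi=\psi_k(x,y;\cdot)$, normalized here by $\av{\psi^2}=1$. At $x=0$ one has $\lambda_k=0$ and $\psi=1$. Set
\begin{equation}\label{S}
S_k(x,y)=\int_0^1\lambda_k(ux,y)\,\frac{\ud u}{u}.
\end{equation}

\begin{lemma}\label{Lbasic}
The functions $\lambda_k$, $\psi_k$ and $S_k$ are real analytic in $(k,x,y)$. The function $S_k$ is $W$-invariant and convex in each of $x$ and $y$, with $|\nabla_xS_k|\leq|y|$ and $x\cdot\nabla_xS_k=\lambda_k$. For $a>0$,
\begin{equation}\label{scaling}
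S_k(ax,y)=S_k(x,ay),\qquad S_{ak}(ax,y)=aS_k(x,y),\qquad \psi_{ak}(ax,y;\cdot)=\psi_k(x,y;\cdot).
\end{equation}
For $x,y\in\bar C$, one has $\lambda_k(x,y)\leq x\cdot y$ and
\begin{equation}\label{rough}
0\leq x\cdot y-S_k(x,y)\leq\gamma\big[1+\log_+(2|x||y|/\gamma)\big].
\end{equation}
\end{lemma}

\begin{proof}
Analyticity follows from the simplicity of the eigenvalue and from $\lambda_k(0,y)=0$. Replacing $(x,y)$ by $(\rho_1x,\rho_2y)$ conjugates $H_k$ by the permutation $\rho\mapsto\rho_1^{-1}\rho\rho_2$, which gives the invariance. The formula $\lambda_k=\max_{\av{f^2}=1}\av{fH_kf}$ shows that $\lambda_k$ is convex in each argument and $|y|$-Lipschitz in $x$. These properties pass to $S_k$. The relation $x\cdot\nabla_xS_k=\lambda_k$ and the scalings follow from the definitions.

For $x,y\in\bar C$ one has $x\cdot\rho y\leq x\cdot y$, and the second term of \eqref{H} is negative semidefinite. Hence $\lambda_k\leq x\cdot y$. Testing $H_k$ on the indicator of the identity and on the constant function gives $\lambda_k(ux,y)\geq u\,x\cdot y-\min(\gamma,2u|x||y|)$. Integration yields \eqref{rough}.
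\end{proof}

\section{Freezing regime in an arbitrary root system}\label{freezing}

\subsection{Setting}

The first goal is the following uniform approximation.

\begin{theorem}\label{T1}
Let $\theta\geq1$. There are constants $\gamma_0$ and $A$, depending only on $|W|$ and $\theta$, with the following property. If $\gamma\geq\gamma_0$ and $\min_\alpha k(\alpha)\geq\gamma/\theta$, then for all $x,y\in\RR^N$ and $\rho\in W$,
\begin{equation}\label{main1}
\left|\log\frac{E_k(x,\rho y)}{\psi_k(x,y;\rho)\,\rme^{S_k(x,y)}}\right|\leq\frac{A}{\gamma}.
\end{equation}
In particular, for fixed $k$ and $a\to\infty$, uniformly in $x$ and $y$,
\begin{equation}\label{main1b}
E_{ak}(ax,\rho y)=\psi_k(x,y;\rho)\,\rme^{aS_k(x,y)}\,[1+O(1/a)].
\end{equation}
\end{theorem}

The integral \eqref{S} can be evaluated. For each $W$-orbit $O\subset R$, let $k_O$ be the value of $k$ on $O$, and put $h_O(x)=\prod_{\alpha\in O\cap R_+}\alpha\cdot x$. Then $h_O(\rho x)=\chi_O(\rho)h_O(x)$, where the character $\chi_O$ equals $-1$ on the reflections along $O$ and $+1$ on the other reflections. If $R$ is a single orbit, $\chi_O$ is the sign character. Define
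\[
m_O(x,y)=\frac{\sum_{\rho}\chi_O(\rho)\,\psi_k(x,y;\rho)}{\sum_\rho\psi_k(x,y;\rho)}.
\]

\begin{theorem}\label{T2}
For every positive multiplicity $k$ and all $x,y\in C$, one has $0<m_O(x,y)<1$ and
\begin{equation}\label{main2}
\rme^{S_k(x,y)}=\frac{w_k(s)}{\sqrt{w_k(x)\,w_k(y)}}\;\rme^{\lambda_k(x,y)}\prod_O m_O(x,y)^{k_O}.
\end{equation}
\end{theorem}

These quantities describe the jumps of the process. Suppose that $X_0=x\in C$ and that the radial part at time $t$ is $y$. By \eqref{density} and \eqref{main1}, at low temperature the conditional probability that $X_t=\rho y$ is proportional to $\psi_k(x,y/t;\rho)$, up to a relative error $O(1/\beta)$. The number $m_O(x,y/t)$ is the mean of $\chi_O$ under this limiting law.

For example, in rank one with $u=xy$ and $\Lambda=\sqrt{k^2+u^2}$,
\[
\lambda_k=\Lambda-k,\qquad \psi(\pm1)=\sqrt{1\pm u/\Lambda},\qquad \rme^{S_k}=\rme^{\Lambda-k}\Big(\frac{2k}{k+\Lambda}\Big)^k,
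\]
and \eqref{main1b} is a form of Debye's approximation.

\subsection{Setup for the proof of Theorem~\ref{T1}}

Replacing $(x,y)$ by $(\rho_1x,\rho_2y)$ permutes the values $E_k(x,\rho y)$ and $\psi(\rho)$ in the same way. It may therefore be assumed that $x,y\in\bar C$. Write $n=|W|$. In this subsection and the next, $H,\lambda,\psi$ and $S$ are evaluated at $(\rme^\tau x,y)$, and a dot denotes $\partial/\partial\tau$. Thus $\dot S=\lambda$. Put
\[
D(\rho)=\rme^\tau x\cdot\rho y,\qquad u(\rho)=E_k(\rme^\tau x,\rho y).
\]
Multiplying the equation $T_iE_k=(\rho y)_iE_k$ by the $i$th coordinate and summing over $i$ gives
\begin{equation}\label{ode}
\dot u=Hu,\qquad u\to1\quad(\tau\to-\infty).
\end{equation}
Hence the ratio $r=u/(\psi\rme^S)$ tends to $1$ as $\tau\to-\infty$ and satisfies
\begin{equation}\label{rode}
\dot r=\mathcal Lr-\phi r,\qquad \phi=\frac{\dot\psi}{\psi},\qquad
\mathcal Lf(\rho)=\sum_\alpha k(\alpha)\frac{\psi(\sigma_\alpha\rho)}{\psi(\rho)}\,[f(\sigma_\alpha\rho)-f(\rho)].
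\end{equation}
The Markov generator $\mathcal L$ is reversible for the probability measure $\eta=\psi^2/n$. The normalization of $\psi$ gives $\eta(\phi)=0$. The total jump rate of $\mathcal L$ at $\rho$ is
\begin{equation}\label{q}
q(\rho)=\sum_\alpha k(\alpha)\frac{\psi(\sigma_\alpha\rho)}{\psi(\rho)}=\lambda+\gamma-D(\rho).
\end{equation}
Put $\bar q=\max(q,\gamma)$. The rates can be arbitrarily large or small, so uniformity in $x$ and $y$ requires knowing that the chain has no traps.

\begin{lemma}\label{Lpath}
For each $\tau$, every $\rho\neq\id$ has a distinguished jump of rate at least $\theta^{-2}\bar q(\rho)$, such that the distinguished jumps lead from any state to $\id$ in fewer than $n$ steps. Moreover, $q(\id)\leq\gamma$.
\end{lemma}

\begin{proof}
Let $G=\{\rho:q(\rho)\leq\gamma\}$. Since $\lambda\leq D(\id)$, the identity belongs to $G$.

If $\rho\notin G$, jump to a neighbor $\rho'=\sigma_\alpha\rho$ at which $\psi$ is largest. By \eqref{q}, $\psi(\rho')/\psi(\rho)\geq q(\rho)/\gamma>1$. The rate of this jump is therefore at least $q(\rho)/\theta$.

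If $\rho\in G\setminus\{\id\}$, choose a simple root $\alpha$ with $\rho^{-1}\alpha\notin R_+$, and let $\rho'=\sigma_\alpha\rho$. Then $\rho'$ is shorter than $\rho$. Since $\alpha\cdot x\geq0\geq\alpha\cdot\rho y$, one has $D(\rho')\geq D(\rho)$, and so $\rho'\in G$. The rates from $\rho$ to $\rho'$ and back have product $k(\alpha)^2$, and the second is at most $q(\rho')\leq\gamma$. The first is thus at least $\gamma/\theta^2$.

Along these jumps $\psi$ increases strictly until $G$ is entered. Afterwards the path stays in $G$ and the length decreases. Hence no state is visited twice.
\end{proof}

\begin{lemma}\label{Lphi}
One has $|\phi|\leq B:=2n\theta^{2n}$.
\end{lemma}

\begin{proof}
Differentiating $H\psi=\lambda\psi$ gives $\mathcal L\phi=\dot\lambda-D$. By \eqref{q}, this differs from $q$ by a constant, so $\mathcal L\phi=q-\eta(q)$. The Cauchy--Schwarz inequality gives $0\leq\eta(q)\leq\gamma$, and hence $|\mathcal L\phi|\leq\bar q$.

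The matrix $\Pi=1+\bar q^{-1}\mathcal L$ is stochastic and satisfies $|\Pi\phi-\phi|\leq1$. By Lemma~\ref{Lpath}, the chain $\Pi$ hits $\id$ within $n$ steps with probability at least $\theta^{-2n}$, from any state. Its mean hitting time is therefore at most $n\theta^{2n}$, and optional stopping gives $|\phi(\rho)-\phi(\id)|\leq n\theta^{2n}$. The claim follows from $\eta(\phi)=0$.
\end{proof}

\begin{lemma}\label{Lvariation}
For each $\rho$, the total variation of $\tau\mapsto\eta(\rho)$ on $\RR$ is at most a number $n'$ depending only on $n$.
\end{lemma}

\begin{proof}
Consider the set of all $(A_0,A_1,c,t,v)$ such that $A_0,A_1$ are real symmetric $n\times n$ matrices, $t>0$, and $v$ is a unit eigenvector of $A_0+tA_1$ with positive entries and $v_\rho^2=c$. This set is semialgebraic. By Hardt's triviality theorem \cite[Sec.~9.3]{bcr}, its fibers over $(A_0,A_1,c)$ have at most $n'$ connected components, for some $n'$ depending only on $n$.

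The matrix $H$ has this form with $t=\rme^\tau$, and its positive unit eigenvector is $\sqrt\eta$. Thus each level set of $\tau\mapsto\eta(\rho)$ has at most $n'$ components. This function is analytic, so it is either constant or takes each value at most $n'$ times. Its total variation is the integral over $c\in[0,1]$ of the number of preimages of $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

The first step is to show that $r$ is almost constant on $W$. Let $\epsilon=1/\gamma$, and assume $2B\epsilon\leq1$. By Lemma~\ref{Lphi}, each rate of $\mathcal L$ changes by at most a factor $\rme$ over the interval $[\tau,\tau+\epsilon]$. Let $U$ be the propagator of $\dot f=\mathcal Lf$ over this interval. It is the transition matrix of the chain that runs for a time $\epsilon$, with generator $\mathcal L_{\tau+\epsilon-v}$ at time $v$.

Fix the distinguished jumps and the values $\bar q$ at $\tau$. At a state $\rho\neq\id$, this chain has total rate at most $\rme\bar q(\rho)$, and its distinguished jump has rate at least $\bar q(\rho)/(\rme\theta^2)$. So with probability at least $\rme^{-1-\rme}/(n\theta^2)$, the next jump is the distinguished one and occurs within a time $1/(n\bar q(\rho))\leq\epsilon/n$. Once at $\id$, the chain stays there for the remaining time with probability at least $\rme^{-1}$. Therefore
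\[
U(\rho,\id)\geq\delta:=\rme^{-1}\Big(\frac{\rme^{-1-\rme}}{n\theta^2}\Big)^n\qquad\text{for all }\rho\in W.
\]
In particular, $U$ contracts the oscillation $\max f-\min f$ by the factor $1-\delta$.

The Feynman--Kac formula for \eqref{rode} gives $\rme^{-B\epsilon}Ur_\tau\leq r_{\tau+\epsilon}\leq\rme^{B\epsilon}Ur_\tau$. Thus $\omega_\tau=\max r_\tau/\min r_\tau-1$ obeys
\[
1+\omega_{\tau+\epsilon}\leq\rme^{2B\epsilon}\,[1+(1-\delta)\omega_\tau].
\]
Choose $\gamma_0\geq2B$ with $\rme^{2B/\gamma_0}(1-\delta)\leq1-\delta/2$. For $\gamma\geq\gamma_0$, it follows that $\omega_{\tau+\epsilon}\leq4B\epsilon+(1-\delta/2)\omega_\tau$. Since $\omega_\tau\to0$ as $\tau\to-\infty$, iteration gives
\begin{equation}\label{osc}
\omega_\tau\leq\bar\omega:=\frac{8B}{\delta\gamma}\qquad\text{for all }\tau.
\end{equation}

The second step is to control the mean of $r$. From \eqref{rode}, $\dot\eta=2\phi\eta$ and $\eta(\phi)=0$,
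\[
\frac{\mathrm d}{\mathrm d\tau}\,\eta(r)=\eta(\phi r)=\eta\big(\phi\,(r-\min r)\big).
\]
Consequently
\[
\Big|\frac{\mathrm d}{\mathrm d\tau}\log\eta(r)\Big|\leq\bar\omega\,\eta(|\phi|)=\frac{\bar\omega}{2}\sum_\rho|\dot\eta(\rho)|.
\]
Lemma~\ref{Lvariation} now gives $|\log\eta(r)|\leq nn'\bar\omega/2$. Together with \eqref{osc}, this yields $|\log r|\leq(1+nn'/2)\bar\omega$, which at $\tau=0$ is \eqref{main1}. Equation~\eqref{main1b} follows from \eqref{scaling}.\qed

\subsection{Proof of Theorem~\ref{T2}}

Let $1_O$ be the indicator function of the orbit $O$. The shift formula, proved in the Appendix, reads
\begin{equation}\label{shift}
\frac1{|W|}\sum_\rho\chi_O(\rho)E_k(x,\rho y)=\frac{c_k}{c_{k+1_O}}\,h_O(x)\,h_O(y)\,J_{k+1_O}(x,y).
\end{equation}
Replace $(k,x)$ by $(ak,ax)$ and let $a\to\infty$. By Theorem~\ref{T1}, the left side equals $\rme^{aS_k}[\av{\chi_O\psi}+o(1)]$. Theorem~\ref{T1} also applies to $ak+1_O=a(k+1_O/a)$, with a value of $\theta$ independent of $a\geq1$. Since $S_k$ and $\psi_k$ are smooth in $k$, it gives
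\[
J_{ak+1_O}(ax,y)=\exp\Big(aS_k+\frac{\partial S_k}{\partial k_O}\Big)\,[\av{\psi}+o(1)].
\]
With $d=\deg h_O$, a change of scale and Laplace's method give
\[
\frac{c_{ak+1_O}}{a^d\,c_{ak}}=\frac{\int h_O(v)^2\,[\rme^{-|v|^2/2}w_k(v)]^a\ud v}{\int[\rme^{-|v|^2/2}w_k(v)]^a\ud v}\longrightarrow h_O(s)^2 .
\]
Because $h_O(ax)=a^dh_O(x)$, the limit of \eqref{shift} is
\begin{equation}\label{dk}
m_O(x,y)=\frac{h_O(x)\,h_O(y)}{h_O(s)^2}\,\exp\Big(\frac{\partial S_k}{\partial k_O}\Big).
\end{equation}
Thus $m_O>0$ on $C\times C$, and $m_O<1$ because $\psi>0$.

Differentiating $S_{ak}(ax,y)=aS_k(x,y)$ at $a=1$ gives
\[
S_k=\lambda_k+\sum_Ok_O\,\frac{\partial S_k}{\partial k_O}.
\]
Inserting \eqref{dk} and using $\prod_Oh_O^{2k_O}=w_k$ on $C$ proves \eqref{main2}.\qed

\subsection{The intertwining operator in the freezing regime}

\begin{corollary}
Fix $k$ and $x$, and let $S_k^*(x,\xi)=\sup_y[\xi\cdot y-S_k(x,y)]$. As $a\to\infty$, the measures $\mu_x^{ak}$ satisfy a large deviation principle with speed $a$ and rate function $S_k^*(x,\cdot)$. For every continuous real function $f$,
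\[
\lim_{a\to\infty}\frac1a\log V_{ak}[\rme^{af}](x)=\max_\xi\,[f(\xi)-S_k^*(x,\xi)].
\]
\end{corollary}

\begin{proof}
By \eqref{main1b}, $a^{-1}\log\int\rme^{a\xi\cdot y}\ud\mu_x^{ak}(\xi)$ tends to $S_k(x,y)$, which is finite and differentiable in $y$. The measures have a common compact support. The G\"artner--Ellis theorem and Varadhan's lemma \cite{dz} give the result.
\end{proof}

For an irreducible root system of full rank, second-order perturbation theory gives $S_k(x,y)=|x|^2|y|^2/(4\gamma)+O(|x|^3|y|^3)$. Replacing $x$ by $x/\sqrt a$ in \eqref{main1b} then recovers the quadratic exponent of \cite{thesis}.

\section{Correspondence with the classical Calogero--Moser systems}\label{CM}

The purpose of this section is to identify $S_k$ with a classical action.

\begin{lemma}\label{LHJ}
For $x\in C$ and $y\in\RR^N$,
\begin{equation}\label{HJ}
|\nabla_xS_k|^2+2b(x)\cdot\nabla_xS_k=|y|^2 .
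\end{equation}
\end{lemma}

\begin{proof}
Let $g_a(x)=a^{-1}\log J_{ak}(x,ay)$. The equation $\Delta_{ak}J_{ak}(\cdot,ay)=a^2|y|^2J_{ak}(\cdot,ay)$ reads
\[
a^{-1}\Delta g_a+|\nabla g_a|^2+2b\cdot\nabla g_a=|y|^2.
\]
By Theorem~\ref{T1} and the bounds $|W|^{-1/2}\leq\av\psi\leq1$, the functions $g_a$ converge uniformly to $S_k(\cdot,y)$. They are convex and the limit is smooth, so their gradients converge locally uniformly. The first term tends to zero in the sense of distributions, and \eqref{HJ} follows.
\end{proof}

For $t>0$, $x\in\bar C$ and $y\in C$, define $I_t=I_t^k$ by
\begin{equation}\label{Idef}
\rme^{-I_t(x,y)}=\frac{w_k(y/\sqrt t)}{\rme^{-\gamma}w_k(s)}\,\exp\Big[S_k(x,y/t)-\frac{|x|^2+|y|^2}{2t}\Big].
\end{equation}
For $x\in C$, Theorem~\ref{T2} turns this into
\begin{equation}\label{Iclosed}
\rme^{-I_t(x,y)}=\rme^{-|x-y|^2/2t}\sqrt{\frac{w_k(y)}{w_k(x)}}\;M(x,y/t),\qquad
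M(x,y)=\rme^{\lambda_k(x,y)+\gamma-x\cdot y}\prod_Om_O(x,y)^{k_O}.
\end{equation}

\begin{lemma}\label{LM}
On $C\times C$ one has $0<M\leq\rme^\gamma$. As $a\to\infty$, $M(ax,y)=M(x,ay)\to1$ uniformly on compact subsets of $C\times C$.
\end{lemma}

\begin{proof}
The bounds follow from Lemma~\ref{Lbasic} and Theorem~\ref{T2}. On a compact subset there is $c>0$ such that $x\cdot y-x\cdot\rho y\geq c$ for all $\rho\neq\id$. Consider \eqref{q} at the point $(ax,y)$. It gives $q(\rho)\geq ac$, and hence $\psi(\rho)\leq\gamma\max\psi/(ac)$, for $\rho\neq\id$. Thus $\psi(\rho)/\psi(\id)\to0$. It follows that $m_O\to1$ and that $\lambda_k+\gamma-a\,x\cdot y=q(\id)\to0$.
\end{proof}

\begin{proposition}\label{Paction}
For $x,y\in C$ and $t>0$,
\begin{equation}\label{action}
I_t(x,y)=\min_z\ \frac12\int_0^t|\dot z(u)-b(z(u))|^2\ud u,
\end{equation}
where the minimum is over paths $z:[0,t]\to C$ of class $H^1$ with $z(0)=x$ and $z(t)=y$.
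\end{proposition}

\begin{proof}
Put $T=t-u$ and $\Phi(u,z)=I_T(z,y)$, and let $p=\nabla_z[S_k(z,y/T)]$. From \eqref{Idef} and \eqref{scaling},
\[
\nabla\Phi=\frac zT-p,\qquad\partial_u\Phi=\frac{|z|^2+|y|^2}{2T^2}-\frac{z\cdot p+\gamma}{T}.
\]
Since $b(z)\cdot z=\gamma$, Lemma~\ref{LHJ} gives $\partial_u\Phi+b\cdot\nabla\Phi=|\nabla\Phi|^2/2$. Along any path in $C$, therefore,
\begin{equation}\label{verify}
\tfrac12|\dot z-b|^2=-\frac{\mathrm d}{\mathrm du}\Phi(u,z(u))+\tfrac12|\dot z-b+\nabla\Phi|^2 .
\end{equation}
By \eqref{Iclosed} and Lemma~\ref{LM}, $\Phi(u,z(u))\to0$ as $u\to t$ whenever $|z(u)-y|=o(\sqrt T)$. This holds for every admissible path by the Cauchy--Schwarz inequality. Hence every admissible path has action at least $I_t(x,y)$.

To attain this value, solve
\[
Z'(v)=b(Z)+(\nabla_xS_k)(Z,y),\qquad Z(1/t)=x/t .
\]
One has $Z\cdot Z'\leq\gamma+|Z||y|$ and $[\log w_k(Z)]'=2b\cdot Z'\geq-|y|^2/2$. The solution therefore exists and stays in $C$ for all $v\geq1/t$. Differentiating \eqref{HJ} in $y$ shows that $\zeta(v)=(\nabla_yS_k)(Z(v),y)$ satisfies $\zeta'=y$.

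For $y'$ in a fixed ball around $y$ contained in $C$, convexity and \eqref{rough} give
\[
(\zeta-Z)\cdot(y'-y)\leq[S_k(Z,y')-Z\cdot y']-[S_k(Z,y)-Z\cdot y]\leq\gamma\big[1+\log_+(2|Z||y|/\gamma)\big].
\]
Thus $|\zeta-Z|=O(\log(2+|Z|))$, and so $Z(v)=vy+O(\log v)$ as $v\to\infty$.

The path $z(u)=TZ(1/T)$ starts at $x$, solves $\dot z=b-\nabla\Phi$, and satisfies $|z(u)-y|=O(T\log(1/T))$. By \eqref{verify}, its action equals $I_t(x,y)$. It stays in a compact subset of $C$, so it is of class $H^1$.
\end{proof}

The right side of \eqref{action} is the Freidlin--Wentzell action of the radial process. One has $b=\frac12\nabla\log w_k$, and the cross terms in $|b|^2$ cancel \cite[Lemma~4.4.6]{dx}. Hence the action equals
\[
\frac12\log\frac{w_k(x)}{w_k(y)}+\frac12\int_0^t\Big[|\dot z|^2+\sum_\alpha\frac{k(\alpha)^2|\alpha|^2}{(\alpha\cdot z)^2}\Big]\ud u .
\]
The integral is the action of the classical Calogero--Moser system in imaginary time, and \eqref{Iclosed} gives its minimum for every root system. It is also a convex functional of the path, which provides a way to evaluate $I_t$ when $|W|$ is large.

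\section{Finite temperature in an arbitrary root system}\label{finite}

\subsection{Setting}

No limit in $k$ is taken in this section. Define
\begin{equation}\label{K}
K_k=|W|\,\frac{(2\pi)^{N/2}\,\rme^{-\gamma}w_k(s)}{c_k}=(2\pi)^{N/2}P_k(1,s|0).
\end{equation}
Up to the factor $(2\pi)^{N/2}$, this is the height of the steady-state density on the peak set.

\begin{theorem}\label{T3}
For every reduced root system, every positive multiplicity $k$ and all $x,y\in\RR^N$,
\begin{equation}\label{main3}
K_k^{-1}\,\rme^{S_k(x,y)}\leq J_k(x,y)\leq\rme^{S_k(x,y)}.
\end{equation}
Equivalently, for all $t>0$, $x\in\bar C$ and $y\in C$,
\begin{equation}\label{main3b}
\frac{\rme^{-I_t(x,y)}}{(2\pi t)^{N/2}}\leq P_k(t,y|x)\leq K_k\,\frac{\rme^{-I_t(x,y)}}{(2\pi t)^{N/2}}.
\end{equation}
For each $k$, the constants in these inequalities are the best possible. Moreover, $K_k\leq|W|$.
\end{theorem}

\subsection{The constant $K_k$}

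Let $g(u)=\Gamma(1+u)(\rme/u)^u$. This function increases from $g(0+)=1$, and $g(u)/\sqrt u$ decreases to $\sqrt{2\pi}$. Both monotonicity properties follow from the standard bounds $\log u<(\Gamma'/\Gamma)(1+u)<\log u+1/(2u)$.

\begin{lemma}\label{LK}
One has $K_k\leq|W|$. If $k$ is constant and $d_1,\ldots,d_N$ are the degrees of $W$, then
\begin{equation}\label{Kexplicit}
K_k=|W|\prod_{j=1}^N\frac{g(k)}{g(kd_j)}.
\end{equation}
In this case $K_k\geq\sqrt{|W|}$, and $K_k$ tends to $|W|$ as $k\to0$ and to $\sqrt{|W|}$ as $k\to\infty$.
\end{lemma}

\begin{proof}
The constant $K_k$ does not depend on the lengths of the roots, so assume $|\alpha|^2=2$. The Macdonald--Mehta integral \cite{opdam89,opdam93,etingof} has the form
\[
c_k=(2\pi)^{N/2}\prod_j\frac{\Gamma(1+\ell_j)}{\Gamma(1+\ell_j')},
\]
where $\ell_j\geq\ell_j'>0$ are linear in $k$ and $\sum_j(\ell_j-\ell'_j)=\gamma$. The integral factorizes over irreducible components, and the pairs $(\ell_j,\ell_j')$ are as follows.
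\begin{itemize}
\item For constant $k$, they are $(kd_j,k)$.
\item For a Weyl group, they are $(k(\alpha)+\varrho\cdot\alpha^\vee,\ \varrho\cdot\alpha^\vee)$ with $\alpha\in R_+$. Here $\varrho=\frac12\sum_\alpha k(\alpha)\alpha$ and the coroots $\alpha^\vee$ are taken in the crystallographic normalization.
\item For a dihedral group with $2m$ mirrors and multiplicities $k_1,k_2$, they are $(2k_1,k_1)$, $(2k_2,k_2)$ and $(m(k_1+k_2),k_1+k_2)$, as is seen in polar coordinates.
\end{itemize}
These cases cover all irreducible groups.

By scaling, $c_{ak}=a^{a\gamma+N/2}\int[\rme^{-|v|^2/2}w_k(v)]^a\ud v$. Stirling's formula then gives
\[
\rme^{-\gamma}w_k(s)=\lim_{a\to\infty}(a^{-a\gamma}c_{ak})^{1/a}=\prod_j\frac{(\ell_j/\rme)^{\ell_j}}{(\ell'_j/\rme)^{\ell'_j}}.
\]
Hence $K_k=|W|\prod_jg(\ell_j')/g(\ell_j)\leq|W|$. The remaining claims follow from the properties of $g$ and from $\prod_jd_j=|W|$.
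\end{proof}

\subsection{Proof of Theorem~\ref{T3}}

By \eqref{radial}, \eqref{Idef} and \eqref{K},
\[
P_k(t,y|x)=K_k\,\frac{\rme^{-I_t(x,y)}}{(2\pi t)^{N/2}}\,J_k(x,y/t)\,\rme^{-S_k(x,y/t)}.
\]
So \eqref{main3} and \eqref{main3b} are equivalent, by $W$-invariance and continuity.

\emph{Upper bound.} Equation~\eqref{ode} gives $\partial_\tau\av{u^2}=2\av{uHu}\leq2\lambda\av{u^2}$. Integrating from $-\infty$ to $0$ yields
\[
J_k(x,y)=\av u\leq\av{u^2}^{1/2}\leq\rme^{S_k(x,y)}.
\]
Equality holds at $x=0$.

\emph{Lower bound.} It suffices to treat $x\in\bar C$ and $y\in C$. The function $f=\rme^{S_k(\cdot,y)}$ is smooth and $W$-invariant, and $f(z)\leq\rme^{|z||y|}$. By Lemma~\ref{LHJ} and the convexity of $S_k(\cdot,y)$,
\[
\Delta_kf=\big(\Delta S_k+|y|^2\big)f\geq|y|^2f .
\]
This holds on $C$, and extends to $\RR^N$ by invariance and continuity. By Dynkin's formula, $\rme^{-t|y|^2/2}f(X_t)$ is a submartingale when it is stopped at the exit from a ball centered at the origin. Since $|X_t|$ is a Bessel process, $\sup_{u\leq t}\rme^{|y||X_u|}$ is integrable, and the radius of the ball can be sent to infinity. With \eqref{radial}, this gives
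\begin{equation}\label{sub}
\rme^{S_k(x,y)}\leq\rme^{-t|y|^2/2}\int_CP_k(t,z|x)\,\rme^{S_k(z,y)}\ud z=\rme^{-|x|^2/2t}\int_CJ_k(x,z/t)\,F_t(z)\ud z
\end{equation}
for every $t>0$, where
\[
F_t(z)=\rme^{S_k(z,y)-t|y|^2/2}\,P_k(t,z|0).
\]

Theorem~\ref{T2} evaluates this function as
\[
F_t(z)=K_k\,\sqrt{\frac{w_k(z/t)}{w_k(y)}}\;M(z,y)\,\frac{\rme^{-|z-ty|^2/2t}}{(2\pi t)^{N/2}},\qquad z\in C .
\]
Substitute $z=ty+\sqrt t\,\xi$ and let $t\to\infty$. For fixed $\xi$, one has $z/t\to y\in C$, and $M(z,y)\to1$ by Lemma~\ref{LM}. For $t\geq1$, the bounds $M\leq\rme^\gamma$ and $J_k(x,z/t)\leq\rme^{|x|(|y|+|\xi|)}$ and the polynomial growth of $w_k$ justify dominated convergence. Therefore
\begin{equation}\label{limit}
\lim_{t\to\infty}\int_CJ_k(x,z/t)\,F_t(z)\ud z=K_k\,J_k(x,y).
\end{equation}
Together with \eqref{sub}, this proves $\rme^{S_k}\leq K_kJ_k$.

\emph{Optimality of the lower bound.} The semigroup multiplies $J_k(\cdot,y)$ by $\rme^{t|y|^2/2}$, so
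\[
\int_CJ_k(z,y)\,\rme^{-S_k(z,y)}F_t(z)\ud z=1\qquad\text{for all }t>0.
\]
On the other hand, $\int_CF_t\to K_k$ by \eqref{limit} with $x=0$. Hence $\inf_zJ_k(z,y)\rme^{-S_k(z,y)}\leq1/K_k$. Lemma~\ref{LK} completes the proof.\qed

\medskip

One consequence is a non-asymptotic form of the freezing of the particles.

\begin{corollary}
Let $x,y\in C$, and let $x(t)$ solve $\dot x=b(x)$ with $x(0)=x$. For every positive $k$ and every $t>0$,
\[
P_k(t,y|x)\leq\frac{K_k}{(2\pi t)^{N/2}}\,\rme^{-|y-x(t)|^2/2t}.
\]
\end{corollary}

\begin{proof}
The solution stays in $C$, because $w_k(x(t))$ increases and $|x(t)|^2=|x|^2+2\gamma t$. The concavity of $\log w_k$ gives $(z-z')\cdot[b(z)-b(z')]\leq0$ on $C$. For the minimizer in \eqref{action}, it follows that
\[
|y-x(t)|\leq\int_0^t|\dot z-b(z)|\ud u\leq\sqrt{2tI_t(x,y)}.
\]
Now apply \eqref{main3b}.
\end{proof}

\section{The interacting Brownian motions and Bessel processes}\label{particles}

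Fix a positive multiplicity $\kappa$, set $k=\beta\kappa/2$, and consider the rescaled density
\[
Q_\beta(t,y|x)=(2\pi t)^{N/2}\,P_{\beta\kappa/2}\big(t,\sqrt{\beta/2}\;y\,\big|\,\sqrt{\beta/2}\;x\big).
\]

The interacting Brownian motions correspond to type $A$ with $\kappa=1$ and $|W|=N!$. The Karlin--McGregor formula gives
\[
Q_2(t,y|x)=\prod_{i<j}\frac{y_j-y_i}{x_j-x_i}\;\det\Big[\rme^{-(x_i-y_j)^2/2t}\Big]_{i,j=1}^N .
\]
The interacting Bessel processes of index $\nu>-1/2$ correspond to type $B$ with $\kappa(e_i)=\nu+1/2$, $\kappa(e_i\pm e_j)=1$ and $|W|=2^NN!$. If $p^{(\nu)}$ denotes the transition density of one Bessel process of index $\nu$, then \cite{ko}
\[
Q_2(t,y|x)=(2\pi t)^{N/2}\prod_{i<j}\frac{y_j^2-y_i^2}{x_j^2-x_i^2}\;\det\Big[p^{(\nu)}(t,y_j|x_i)\Big]_{i,j=1}^N .
\]
These determinants control every other temperature.

\begin{proposition}\label{Ppower}
For every reduced root system and positive $\kappa$, all $\beta,t>0$ and all $x,y\in C$,
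\begin{equation}\label{power}
|W|^{-\beta/2}\,Q_2(t,y|x)^{\beta/2}\leq Q_\beta(t,y|x)\leq|W|\,Q_2(t,y|x)^{\beta/2}.
\end{equation}
For all $x,y\in\RR^N$,
\begin{equation}\label{powerJ}
-\frac2\beta\log|W|\leq\frac2\beta\log J_{\beta\kappa/2}\Big(\frac\beta2x,y\Big)-\log J_\kappa(x,y)\leq\log|W| .
\end{equation}
\end{proposition}

\begin{proof}
The peak vector of $ak$ is $\sqrt a$ times that of $k$. So \eqref{scaling} and \eqref{Idef} give $I^{ak}_t(\sqrt a\,x,\sqrt a\,y)=aI_t^k(x,y)$. By Theorem~\ref{T3}, both $Q_\beta\,\rme^{\beta I^\kappa_t/2}$ and $Q_2\,\rme^{I_t^\kappa}$ lie in $[1,|W|]$, which proves \eqref{power}. Equation~\eqref{powerJ} follows from \eqref{main3} in the same way.
\end{proof}

By the Markov property, \eqref{power} extends to the joint density at $m$ times, with both constants raised to the power $m$.

In type $A$, the function $J_1$ is the Harish-Chandra--Itzykson--Zuber integral over the unitary group. Suppose that the entries of $x^{(N)},y^{(N)}\in\RR^N$ lie in a fixed compact interval, and that their empirical measures converge weakly to $\mu_1$ and $\mu_2$. Guionnet and Zeitouni \cite{gz} proved that $N^{-2}\log J_1(Nx^{(N)},y^{(N)})$ converges to a limit $\mathcal I(\mu_1,\mu_2)$.

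\begin{proposition}\label{PlargeN}
Under these assumptions, for every sequence $\beta_N>0$ with $N\beta_N/\log N\to\infty$,
\[
\lim_{N\to\infty}\frac{2}{\beta_NN^2}\log J_{\beta_N/2}\Big(\frac{\beta_NN}{2}\,x^{(N)},\,y^{(N)}\Big)=\mathcal I(\mu_1,\mu_2).
\]
\end{proposition}

\begin{proof}
By \eqref{powerJ} and $\log N!\leq N\log N$, the expression under the limit differs from its value at $\beta=2$ by at most $\max(1,2/\beta_N)\,(\log N)/N$.
\end{proof}

Large-$N$ limits of generalized Bessel functions were obtained by Huang and McSwiggen \cite{hm} from large deviations of the empirical measure process. The new points here are that the comparison \eqref{powerJ} holds at finite $N$ with no assumption on the spectra, and that the temperature may depend on $N$ over this whole range.

\section{Summary of results and future prospects}\label{summary}

For real arguments and positive multiplicities, the freezing limit of the Dunkl kernel has been expressed through the Perron--Frobenius problem for the matrix \eqref{H}. The exponent $S_k$ is convex and solves the Hamilton--Jacobi equation \eqref{HJ}. These two properties make $\rme^{S_k}$ a subsolution at every temperature, while the energy estimate makes it an upper bound. The gap between the two sides is exactly the constant $K_k$ attached to the peak set.

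Three questions remain open in this work. The constant $A$ in Theorem~\ref{T1} grows very quickly with $|W|$, and its true dependence on the rank has not been determined. Theorem~\ref{T3} concerns only the radial processes, and the best constants for the processes with jumps are not known. Finally, the use of positivity excludes imaginary arguments, which are the ones relevant to the Dunkl transform and to product formulas.

\appendix
\section{Proof of the shift formula}

Formula~\eqref{shift} belongs to the theory of shift operators \cite{opdam93}; a proof is included for completeness. Write $h=h_O$, $\chi=\chi_O$ and $k'=k+1_O$, and denote the left side of \eqref{shift} by $E^\chi(x,y)$.

A polynomial that transforms by $\chi$ vanishes on the mirrors of $O$, so it is divisible by $h$. Since $\Delta_k$ commutes with $W$ and lowers the degree, $\Delta_kh=0$. For a $W$-invariant polynomial $f$, it follows that
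\[
\Delta_k(hf)=h\,\Delta_kf+2\nabla h\cdot\nabla f=h\,\Delta_{k'}f .
\]
Hence $\rme^{\Delta_k/2}(hf)=h\,\rme^{\Delta_{k'}/2}f$. Write both sides with the density \eqref{density} at $t=1$, use $w_{k'}=h^2w_k$, and average over $y\mapsto\rho y$. The result is
\[
\int_{\RR^N}f(y)\Big[\frac{h(y)E^\chi(x,y)}{c_k}-\frac{h(x)h(y)^2J_{k'}(x,y)}{c_{k'}}\Big]\rme^{-|y|^2/2}w_k(y)\ud y=0 .
\]
The bracket is $W$-invariant in $y$, so this holds for every polynomial $f$. The bracket is also continuous and grows at most exponentially. Its product with the Gaussian weight thus has an entire Fourier transform whose derivatives all vanish at the origin. The bracket is therefore zero, which is \eqref{shift}.\qed

\end{document}
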